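\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\dxi}{\,\mathrm{d}\xi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}

\title{On an Elementary Proof of Semigroup Generation for a Class of
Linear Variational Port-Hamiltonian Systems on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the generation theorem of Leitner, Ecker and
Sch\"oberl for linear port-Hamiltonian systems in variational form on a bounded
interval. Its hypotheses are unchanged: bounded coefficients, uniformly positive
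mass and leading stiffness matrices, nonnegative energy and damping terms,
Dirichlet--Robin boundary conditions, and no nonzero admissible displacement of
zero energy. The equivalence of the energy norm to the state-space norm and the
range condition are both reduced to finite-dimensional linear algebra by a
linear initial value problem. No weak formulation, compact embedding or
estimate of the inverse operator is needed.
\end{abstract}

\section{INTRODUCTION}

Port-Hamiltonian models make the energy balance of a physical system explicit,
which suggests the energy as a Lyapunov function. For partial differential
equations, such models can be built on Stokes--Dirac structures, see
\citet{vdSM}, or on the calculus of variations, see \citet{SS}. In the latter
case the displacements are states, and the energy involves their spatial
derivatives. To turn the energy balance into a stability result, one shows that
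the energy defines a Hilbert space norm and that the system operator generates
a contraction semigroup.

For linear Stokes--Dirac systems on an interval, generation can be read off from
the boundary conditions, see \citet{LZM} and \citet[Theorem~7.2.4]{JZ}. These
results concern energy densities without derivatives. A counterpart for the
variational framework is the main theorem of \citet{LES}. Their proof obtains
the norm equivalence from a compact embedding and the Peetre--Tartar lemma. It
then solves the stationary problem weakly by the Lax--Milgram lemma, recovers
the regularity of the flux and the Robin conditions, bounds the inverse
operator, and moves the resolvent parameter from $0$ to $1$. The textbook form
method, as in \citet[Chapter~VI]{Sho}, saves the last two steps. However, it
presupposes that the energy space is complete, and it still has to show that the
weak solution lies in the domain of the operator.

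Our aim is to prove the same theorem, under the same assumptions
\eqref{A1}--\eqref{A8}, without any of these steps. We use two observations.
First, the energy controls the flux, and the flux determines the displacement up
to $n$ initial values. This gives the norm equivalence. Second, the resolvent
equation is a first-order ordinary differential equation for displacement and
flux, with $2n$ initial values and $2n$ boundary conditions. Dissipativity makes
the resulting square matrix injective, and hence invertible. This gives the
range condition.

The tools are classical. That uniqueness implies existence for linear two-point
boundary value problems is standard, see \citet{CL} and
\citet[Chapter~IV]{STV}, as is the use of displacement and flux as canonical
variables, see \citet{Reid}. The closest earlier arguments belong to the
Stokes--Dirac setting. There, dissipativity is shown to imply the range
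condition in \citet[Theorem~7.2.4]{JZ} and \citet[Theorem~2.3]{AJ}, and the
resolvent equation is reduced to a square boundary matrix in
\citet[proof of Theorem~3.4]{TW}. The contribution of this note is to carry
this method over to the variational class and to obtain the norm equivalence
from the same fact about initial value problems. No result of these works is
assumed, apart from the Lumer--Phillips theorem.

Section~\ref{sec:theory} collects the two general results that we use.
Section~\ref{sec:sys} describes the systems, their energy norm and their power
balance, and Section~\ref{sec:main} proves the generation theorem. A Timoshenko
beam serves as an example in Section~\ref{sec:example}. The norm equivalence is
proved in the Appendix.

\section{THEORETICAL BACKGROUND}\label{sec:theory}

\subsection{Notation}

All spaces are real, and $\xi\in[0,L]$ with $0<L<\infty$. We write $L^2$ and
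$W^{1,2}$ for the Lebesgue and Sobolev spaces of vector-valued functions on
$[0,L]$, $y_\xi$ for the derivative of $y$, and $\|\cdot\|$ for the Euclidean
norm and the induced matrix norm. Functions in $W^{1,2}$ are identified with
their absolutely continuous representatives. They obey the product rule, and
point evaluations are bounded on $W^{1,2}$, see \citet[Section~8.2]{Bre}. The
letter $\kappa$ denotes positive constants that may change from line to line
but do not depend on the functions being estimated.

\subsection{Analytic Preliminaries}

\begin{thm}[Lumer--Phillips; {\citealp[Theorem~6.1.7]{JZ}}]\label{th:LP}
A linear operator $\cA:\cD(\cA)\subset\cX\to\cX$ in a Hilbert space $\cX$
generates a strongly continuous contraction semigroup exactly when
$\operatorname{ran}(I-\cA)=\cX$ and $\cA$ is dissipative, that is,
$\langle\cA x,x\rangle\le0$ for all $x\in\cD(\cA)$.
\end{thm}

The second result is the basic existence theorem for linear ordinary
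differential equations. We recall its usual proof, since our coefficients need
not be continuous.

\begin{thm}\label{th:ode}
Let $G:[0,L]\to\R^{m\times m}$ be measurable with $\|G\|\le\gamma$ almost
everywhere. For all $c\in\R^m$ and $f\in L^2$, the problem
\[
  y_\xi=Gy+f,\qquad y(0)=c
\]
has exactly one solution $y\in W^{1,2}$. It depends linearly on $(c,f)$ and
satisfies $\|y\|_{W^{1,2}}\le\kappa(\|c\|+\|f\|_{L^2})$.
\end{thm}

\begin{proof}
With $(Vy)(\xi)=\int_0^\xi Gy$, the problem reads $(I-V)y=c+\int_0^\xi f$. On
the continuous functions with the maximum norm, $V^k$ has norm at most
$(\gamma L)^k/k!$, so $I-V$ has the inverse $\sum_{k\ge0}V^k$. Hence there is a
unique continuous solution, and
$\max\|y\|\le e^{\gamma L}(\|c\|+\sqrt L\,\|f\|_{L^2})$. The equation
$y_\xi=Gy+f$ then bounds $y_\xi$ in $L^2$.
\end{proof}

\section{SYSTEM REPRESENTATION}\label{sec:sys}

We take the system class from \citet{LES} and keep the labels of their
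assumptions. The state $x=(q,p)$ consists of $n$ displacements and $n$ momenta.
The state space is $\cX=\cQ\times L^2$, where
\[
  \cQ=\{q\in W^{1,2}:(I-P)q_\partial=0\},\qquad
  q_\partial=\begin{bmatrix}q(L)\\ q(0)\end{bmatrix},
\]
and the matrix $P\in\R^{2n\times2n}$ satisfies
\begin{equation}\label{A1}\tag{A1}
  P=P\T=P^2 .
\end{equation}
Since $\cQ$ is closed in $W^{1,2}$, the space $\cX$ is complete in the norm
given by $\|x\|_\cX^2=\|q\|_{W^{1,2}}^2+\|p\|_{L^2}^2$.

The Hamiltonian density is
\[
  \cH=\tfrac12\bigl(q\T Aq+2q\T Bq_\xi+q_\xi\T Cq_\xi+p\T M^{-1}p\bigr),
\]
and $R$ denotes the damping matrix, called $\mathcal R_{22}$ in \citet{LES}.
The coefficients $A,B,C,M,R:[0,L]\to\R^{n\times n}$ are measurable, and all but
$B$ are required to be symmetric. With positive constants $\gamma_i,\gamma_s$,
they satisfy almost everywhere
\begin{gather}
  0\le A,C,M,R\le\gamma_sI, \label{A2}\tag{A2}\\
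  \|B\|\le\gamma_s, \label{A3}\tag{A3}\\
  A-BC^{-1}B\T\ge0, \label{A4}\tag{A4}\\
  C,M\ge\gamma_iI. \label{A5}\tag{A5}
\end{gather}
Energy stored at the boundary is described by $T\in\R^{2n\times2n}$ with
\begin{equation}\label{A6}\tag{A6}
  T=T\T\ge0 .
\end{equation}
The velocity and the flux of a state are
\[
  v=M^{-1}p,\qquad w=B\T q+Cq_\xi .
\]
In terms of the symmetric bilinear form
\begin{equation}\label{eq:a}
  a(q,\bar q)=\int_0^L\bigl(\bar q\T(Aq+Bq_\xi)+\bar q_\xi\T w\bigr)\dxi
  +\bar q_\partial\T Tq_\partial ,
\end{equation}
the energy inner product is
\[
  \langle x,\bar x\rangle_\cH
  =\tfrac12a(q,\bar q)+\tfrac12\int_0^Lp\T M^{-1}\bar p\dxi ,
\]
so that $\|x\|_\cH^2=\int_0^L\cH\dxi+\frac12q_\partial\T Tq_\partial$.
Completing the square and using \eqref{A2}, \eqref{A4} and \eqref{A6}, we see
that the energy controls the flux:
\begin{equation}\label{eq:square}
  a(q,q)=\int_0^L\bigl(w\T C^{-1}w+q\T(A-BC^{-1}B\T)q\bigr)\dxi
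  +q_\partial\T Tq_\partial\ \ge\ \gamma_s^{-1}\|w\|_{L^2}^2 .
\end{equation}
Finally, displacements of zero energy are excluded by
\begin{equation}\label{A7}\tag{A7}
  \{q\in\cQ:a(q,q)=0\}=\{0\}.
\end{equation}

\begin{thm}[\citealp{LES}]\label{th:norm}
If \eqref{A1}--\eqref{A7} hold, then $\|\cdot\|_\cH$ and $\|\cdot\|_\cX$ are
equivalent norms on $\cX$.
\end{thm}

The Appendix derives this from Theorem~\ref{th:ode} and \eqref{eq:square}.

Written out, the port-Hamiltonian equations for $\cH$ are $\dot x=\cA x$ with
\begin{equation}\label{eq:op}
  \cA x=\begin{bmatrix}v\\ w_\xi-Aq-Bq_\xi-Rv\end{bmatrix}.
\end{equation}
They are subject to the $2n$ Robin and Dirichlet conditions
\begin{equation}\label{eq:bc}
  P(e_\partial+Tq_\partial+Kv_\partial)+(I-P)q_\partial=0,
\end{equation}
where $e_\partial=(w(L),-w(0))\in\R^{2n}$ is the boundary effort and the
boundary damping $K\in\R^{2n\times2n}$ satisfies
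\begin{equation}\label{A8}\tag{A8}
  K=K\T\ge0 .
\end{equation}
The domain of the operator is
\[
  \cD(\cA)=\{x\in\cX: v\in\cQ,\ w\in W^{1,2},\ \text{\eqref{eq:bc} holds}\}.
\]

We close the section with the power balance. Let $x\in\cD(\cA)$. Since
$v\in\cQ$, we have $v_\partial\T P=v_\partial\T$, and multiplying \eqref{eq:bc}
by $v_\partial\T$ gives
$v_\partial\T(e_\partial+Tq_\partial)=-v_\partial\T Kv_\partial$. Therefore, by
\eqref{eq:a} and \eqref{eq:op},
\begin{equation}\label{eq:diss}
\begin{aligned}
  2\langle\cA x,x\rangle_\cH
  &=a(q,v)+\int_0^Lv\T(w_\xi-Aq-Bq_\xi-Rv)\dxi\\
  &=\int_0^L(v\T w)_\xi\dxi+v_\partial\T Tq_\partial-\int_0^Lv\T Rv\dxi\\
  &=-v_\partial\T Kv_\partial-\int_0^Lv\T Rv\dxi\ \le\ 0 ,
\end{aligned}
\end{equation}
where we used $\int_0^L(v\T w)_\xi\dxi=v_\partial\T e_\partial$.

\section{MAIN THEOREM}\label{sec:main}

\begin{thm}[\citealp{LES}]\label{th:main}
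If \eqref{A1}--\eqref{A8} hold, then $(\cX,\langle\cdot,\cdot\rangle_\cH)$ is a
Hilbert space, and the operator \eqref{eq:op} with domain $\cD(\cA)$ generates a
strongly continuous contraction semigroup on it.
\end{thm}

\begin{proof}
The space is complete by Theorem~\ref{th:norm}, and $\cA$ is dissipative by
\eqref{eq:diss}. By Theorem~\ref{th:LP}, it remains to solve $(I-\cA)x=(r,s)$
for given $(r,s)\in\cX$.

For $c\in\R^{2n}$, Theorem~\ref{th:ode} provides a unique solution
$(q,w)\in W^{1,2}$ of
\begin{equation}\label{eq:ivp}
\begin{aligned}
  q_\xi&=C^{-1}(w-B\T q),\\
  w_\xi&=Aq+BC^{-1}(w-B\T q)+(M+R)(q-r)-s,
\end{aligned}
\qquad
  \begin{bmatrix}q(0)\\ w(0)\end{bmatrix}=c .
\end{equation}
Put $v=q-r$ and $x=(q,Mv)$. The first line of \eqref{eq:ivp} says that $w$ is
the flux of $q$. The left-hand side of \eqref{eq:bc} is linear in $(c,r,s)$, so
it equals $\Gamma c+d(r,s)$ with a fixed square matrix
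$\Gamma\in\R^{2n\times2n}$ and a linear map $d$. We have
\begin{equation}\label{eq:red}
  \Gamma c+d(r,s)=0\quad\Longrightarrow\quad
  x\in\cD(\cA)\ \text{ and }\ (I-\cA)x=(r,s).
\end{equation}
Indeed, multiplying \eqref{eq:bc} by $I-P$ gives $q\in\cQ$. Hence
$v=q-r\in\cQ$ and $x\in\cD(\cA)$, and \eqref{eq:ivp} turns \eqref{eq:op} into
$\cA x=(q-r,Mv-s)$.

Suppose that $\Gamma c=0$. Then \eqref{eq:red} with $(r,s)=0$ gives $\cA x=x$,
so $\|x\|_\cH^2=\langle\cA x,x\rangle_\cH\le0$. Thus $q=0$, its flux $w$
vanishes too, and $c=0$. The square matrix $\Gamma$ is therefore invertible,
and for every $(r,s)\in\cX$ we can take $c=-\Gamma^{-1}d(r,s)$ in
\eqref{eq:red}.
\end{proof}

\begin{remark}
The form of the Robin conditions entered only through \eqref{eq:diss}. Assume
\eqref{A1}--\eqref{A7}, and replace $e_\partial+Tq_\partial+Kv_\partial$ in
\eqref{eq:bc} by $W_1e_\partial+W_2q_\partial+W_3v_\partial$ with arbitrary
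$W_j\in\R^{2n\times2n}$. The same proof shows that the resulting operator
generates a contraction semigroup for $\|\cdot\|_\cH$ if and only if it is
dissipative. This parallels \citet[Theorem~2.3]{AJ}. In particular, \eqref{A8}
can be weakened to $K+K\T\ge0$.
\end{remark}

\section{EXAMPLE}\label{sec:example}

We revisit the boundary controlled Timoshenko beam of \citet{LES}. Let
$q=(\eta,\psi)$, where $\eta$ is the deflection measured from a constant set
point and $\psi$ is the rotation of the cross section. The parameters $\rho$,
$J$, $kG$ and $EI$ may be any measurable functions that are bounded above and
below by positive constants. The beam is described by $R=0$ and
\[
  A=\begin{bmatrix}0&0\\0&kG\end{bmatrix},\quad
  B=\begin{bmatrix}0&0\\-kG&0\end{bmatrix},\quad
  C=\begin{bmatrix}kG&0\\0&EI\end{bmatrix},\quad
  M=\begin{bmatrix}\rho&0\\0&J\end{bmatrix}.
\]
Here $A=BC^{-1}B\T$, and the flux $w=(kG(\eta_\xi-\psi),\,EI\psi_\xi)$ consists
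of the shear force and the bending moment. The end $\xi=L$ is free. At $\xi=0$
we impose $\psi(0)=0$ and the feedback $-w_1(0)=-k_p\eta(0)-k_d\dot\eta(0)$ with
$k_p>0$ and $k_d\ge0$. These conditions are \eqref{eq:bc} with
\[
  P=\operatorname{diag}(1,1,1,0),\quad
  T=\operatorname{diag}(0,0,k_p,0),\quad
  K=\operatorname{diag}(0,0,k_d,0).
\]
Only \eqref{A7} needs an argument. If $q\in\cQ$ and
\[
  a(q,q)=\int_0^L\bigl(kG(\eta_\xi-\psi)^2+EI\psi_\xi^2\bigr)\dxi
  +k_p\eta(0)^2=0,
\]
then $\psi_\xi=0$ and $\psi(0)=0$ give $\psi=0$. In turn, $\eta_\xi=0$ and
$\eta(0)=0$ give $\eta=0$. By Theorems~\ref{th:norm} and~\ref{th:main}, the
closed loop is well posed, and the set point is Lyapunov stable in
$\|\cdot\|_\cX$.

\section{CONCLUSIONS}

Under \eqref{A1}--\eqref{A8}, the hypotheses of the Lumer--Phillips theorem
follow from one integration by parts, the solvability of linear initial value
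problems, and finite-dimensional linear algebra. The argument depends on the
spatial domain being an interval, which is the setting of the theorem. For the
extension to two-dimensional domains proposed by \citet{LES}, the boundary data
are no longer finite-dimensional, and their weak formulation remains the
natural approach.

\begin{thebibliography}{99}

\bibitem[Augner and Jacob(2014)]{AJ}
B.~Augner and B.~Jacob (2014).
Stability and stabilization of infinite-dimensional linear port-Hamiltonian
systems. \emph{Evolution Equations and Control Theory}, 3(2), 207--229.
Numbering as in arXiv:1312.4307.

\bibitem[Brezis(2011)]{Bre}
H.~Brezis (2011).
\emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
Springer.

\bibitem[Coddington and Levinson(1955)]{CL}
E.A.~Coddington and N.~Levinson (1955).
\emph{Theory of Ordinary Differential Equations}. McGraw-Hill.

\bibitem[Jacob and Zwart(2012)]{JZ}
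B.~Jacob and H.~Zwart (2012).
\emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}.
Birkh\"auser.

\bibitem[Le~Gorrec et~al.(2005)]{LZM}
Y.~Le~Gorrec, H.~Zwart and B.~Maschke (2005).
Dirac structures and boundary control systems associated with skew-symmetric
differential operators. \emph{SIAM Journal on Control and Optimization},
44(5), 1864--1892.

\bibitem[Leitner et~al.(2026)]{LES}
M.~Leitner, L.~Ecker and M.~Sch\"oberl (2026).
On the stability analysis of infinite-dimensional port-Hamiltonian systems
within the variational framework. arXiv:2610.39724.

\bibitem[Reid(1971)]{Reid}
W.T.~Reid (1971). \emph{Ordinary Differential Equations}. Wiley.

\bibitem[Sch\"oberl and Siuka(2012)]{SS}
M.~Sch\"oberl and A.~Siuka (2012).
On the port-Hamiltonian representation of systems described by partial
differential equations. arXiv:1207.4732.

\bibitem[Schwabik et~al.(1979)]{STV}
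\v{S}.~Schwabik, M.~Tvrd\'y and O.~Vejvoda (1979).
\emph{Differential and Integral Equations: Boundary Value Problems and
Adjoints}. Academia, Prague.

\bibitem[Showalter(1977)]{Sho}
R.E.~Showalter (1977).
\emph{Hilbert Space Methods for Partial Differential Equations}. Pitman.

\bibitem[Trostorff and Waurick(2022)]{TW}
S.~Trostorff and M.~Waurick (2022).
Characterisation for exponential stability of port-Hamiltonian systems.
arXiv:2201.10367.

\bibitem[van~der Schaft and Maschke(2002)]{vdSM}
A.J.~van~der Schaft and B.M.~Maschke (2002).
Hamiltonian formulation of distributed-parameter systems with boundary energy
flow. \emph{Journal of Geometry and Physics}, 42, 166--194.

\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{th:norm}}

\begin{proof}
Since $\gamma_s^{-1}I\le M^{-1}\le\gamma_i^{-1}I$, only the displacement part
needs an argument. By \eqref{eq:square} and \eqref{A7},
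$\|q\|_a=a(q,q)^{1/2}$ is a norm on $\cQ$. The coefficients and the point
evaluations are bounded, so $\|q\|_a\le\kappa\|q\|_{W^{1,2}}$. Conversely, every
$q\in\cQ$ solves $q_\xi=-C^{-1}B\T q+C^{-1}w$. Hence Theorem~\ref{th:ode} and
\eqref{eq:square} give
\begin{equation}\label{eq:lower}
  \|q\|_{W^{1,2}}\le\kappa\bigl(\|q(0)\|+\|q\|_a\bigr).
\end{equation}
In particular, the two norms are equivalent on $\cQ_0=\{q\in\cQ:q(0)=0\}$,
which is a closed subspace of $W^{1,2}$. Thus $\cQ_0$ is complete for
$\|\cdot\|_a$, and so it is closed in $(\cQ,\|\cdot\|_a)$. It follows that
$\inf_{u\in\cQ_0}\|q-u\|_a$ defines a norm on $\cQ/\cQ_0$. This space has
dimension at most $n$, and $\|q(0)\|$ defines another norm on it. Since all
norms on a finite-dimensional space are equivalent,
\[
  \|q(0)\|\le\kappa\inf_{u\in\cQ_0}\|q-u\|_a\le\kappa\|q\|_a .
\]
Inserting this into \eqref{eq:lower} gives
$\|q\|_{W^{1,2}}\le\kappa\|q\|_a$ for all $q\in\cQ$.
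\end{proof}

\end{document}
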